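# Marginal Transformations for Distance Correlation: A Chernoff–Savage Theory

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Before computing distance correlations, analysts often use ranks to give every variable a normal or a uniform marginal. We ask whether some marginal is *safe*, in the sense that transforming to it never lowers the efficiency for detecting a small shift, whatever the noise distribution. We show that exactly one marginal is safe up to location and scale, and that it is the logistic distribution. Even normal data benefit from being made logistic. More generally, the distance $|x-y|^\alpha$ has a unique safe marginal for $1\le\alpha\le2$, namely the law of maximum entropy for a given mean distance, and has none for $\alpha<1$. The case $\alpha=2$ is the Chernoff–Savage theorem. No other convex distance has a safe marginal. For the usual distance correlation, we determine the worst-case efficiency of the uniform transformation, which is about 0.925, and show that the worst-case efficiency of Gaussianization lies strictly between 0.94 and 1. These efficiencies give the exact thresholds for variable screening when $\log p=o(n)$.

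**KEYWORDS:** Anderson–Darling statistic; Chernoff–Savage theorem; Gaussianized distance correlation; Maximum entropy; Variable screening.

## 1. Introduction

Distance correlation screening (DCS; Li, Zhong, and Zhu 2012) ranks predictors by their distance correlations with the response. It is sensitive to heavy tails, so the predictors are often transformed first. Let $X_j^1,\dots,X_j^n$ be the observations of a continuous predictor, with empirical distribution function $\widehat F_j$. Given a target distribution $G$, one replaces $X_j^i$ by

$$G^{-1}\Big(\frac{n}{n+1}\widehat F_j(X_j^i)\Big).\tag{1}$$

Two targets are in common use:

- The uniform distribution, which gives the rank distance correlation of Székely and Rizzo (2009).
- The normal distribution $\Phi$, which gives the Gaussianized distance correlation of Mai, He, and Zou (2022).

Mai, He, and Zou (2022) showed that Gaussianization frees DCS from moment conditions. They noted that the uniform target has the same guarantee but does worse in simulations, and they warned that a transformation can harm the downstream method. Their rates do not say which target to use, or whether transforming can be worse than doing nothing.

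For linear statistics the answer is classical. Under shifts, normal scores are never less efficient than the $t$-test (Chernoff and Savage 1958), while uniform scores have worst-case efficiency 0.864 (Hodges and Lehmann 1956). These results have been extended to rank versions of the tests of Wilks and Hotelling (Hallin and Paindaveine 2008; Deb, Bhattacharya, and Sen 2021; Shi et al. 2021).

However, much less is known for distance-based statistics. Shi et al. (2022) and Deb, Bhattacharya, and Sen (2021) proved that their rank versions have nontrivial local power. The latter authors pointed out that efficiency bounds are hard to obtain, because the Pitman efficiency depends on the level and the power. This dependence disappears at the small levels used in screening, where local Bahadur efficiency applies. That efficiency has been computed for many quadratic statistics (Gregory 1980; Nikitin 1995; Baringhaus and Grübel 2026), and the Anderson–Darling test is known to be locally optimal for logistic shifts. We know of no bound that compares a rank distance statistic with its raw version over all noise distributions. The difficulty is that the raw efficiency involves an eigenvalue that depends on the unknown distribution.

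This article provides such bounds. Our contributions are as follows.

- We prove a Chernoff–Savage theorem for every distance $|x-y|^\alpha$ with $1\le\alpha\le2$, and show that the target achieving it is unique. For $\alpha=1$ the target is logistic.
- We bound the loss from any log-concave target, including the normal. We also find the exact Hodges–Lehmann constant of the uniform target.
- We show that no safe target exists for $\alpha<1$, for any other convex distance, or for the Gaussian kernel.
- We derive exact screening thresholds, which turn these comparisons into statements about sample size.

Section 2 presents the efficiency bounds, and Section 3 examines which distances admit them. Section 4 treats screening. Section 5 gives examples, and Section 6 concludes. All proofs are in the supplementary materials at the end.

## 2. Efficiency of Marginal Transformations

### 2.1. The Safe Transformation

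By a *distance* we mean a nonzero function, nondecreasing in $|x|$, of the form

$$W(x)=\sigma x^2+\int(1-\cos tx)\,\Pi(dt),\tag{2}$$

where $\sigma\ge0$ and $\Pi$ is a symmetric Lévy measure. The powers $|x|^\alpha$ with $0<\alpha\le2$ are examples. There is a continuous map $\Psi$ into a separable Hilbert space with $\Psi(0)=0$ and $\|\Psi(x)-\Psi(y)\|^2=W(x-y)$; see Sejdinovic et al. (2013).

A *target* is a nondegenerate distribution function $G$ with $\int W\,dG<\infty$. Let $A_G$ be the function $\Psi\circ G^{-1}$ on $(0,1)$, centered to have integral zero. For $h,k\in L^2(0,1)$, define

$$B_G(h,k)=\Big\langle\int_0^1hA_G,\int_0^1kA_G\Big\rangle,\qquad \lambda(G)=\sup_{\|h\|=1}B_G(h,h).$$

Let $\mathcal F$ be the class of targets with a positive, locally absolutely continuous density and finite Fisher information. For $F\in\mathcal F$ with density $f$, write

$$I_F=f\circ F^{-1},\qquad h_F=-I_F',\qquad J(F)=\|h_F\|^2.$$

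Thus $h_F$ is the location score and $J(F)$ is the Fisher information. The *efficacy* of the target $G$ under the noise $F$ is

$$\mathcal E(G,F)=\frac{B_G(h_F,h_F)}{\lambda(G)}.\tag{3}$$

This is the usual form of the local Bahadur index of a quadratic statistic. The untransformed statistic has efficacy $\mathcal E(F,F)$. Section 4 shows that the sample size needed for screening is inversely proportional to the efficacy.

We call $G$ *safe* if $\mathcal E(G,F)\ge\mathcal E(F,F)$ for all $F\in\mathcal F$. For power distances we write $e(G,F)=\mathcal E(G,F)/\mathcal E(F,F)$. Two distributions have the same *type* if they differ only in location and scale.

For $1\le\alpha\le2$, let $G_\alpha$ have a density $g$ that minimizes

$$\int g\log g+\frac12\iint|x-y|^\alpha g(x)g(y)\,dx\,dy.\tag{4}$$

It maximizes entropy among laws with the same value of $E|Z-Z'|^\alpha$, where $Z,Z'$ are independent copies. The law $G_2$ is normal, and $G_1$ is logistic (see Hosking 2007).

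**Theorem 1.** *Let $W(x)=|x|^\alpha$ with $1\le\alpha\le2$. For every $F\in\mathcal F$,*

$$\mathcal E(F,F)\le\frac{\langle h_F,h_{G_\alpha}\rangle^2}{J(G_\alpha)}\le\mathcal E(G_\alpha,F).\tag{5}$$

*The first inequality is strict unless $F$ has the type of $G_\alpha$. Conversely, every target $H$ of another type satisfies $e(H,G_\alpha)<1$. Hence $G_\alpha$ is the only safe target up to type.*

*Sketch of proof.* The main step is the inequality

$$B_G(h_F,h_G)\,B_F(h_F,h_G)\ge B_G(h_G,h_G)\,B_F(h_F,h_F)\tag{6}$$

for log-concave $G$. We express all four terms through averages over chords of the map $F^{-1}\circ G$. The first term splits into two averages with weights $2-\alpha$ and $\alpha-1$. These weights are nonnegative exactly when $1\le\alpha\le2$, and Jensen's inequality then gives (6). Using $h_G$ as a trial function for $\lambda(F)$ removes the unknown eigenvalue. The equality case of (6) gives uniqueness. □

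**Corollary 1.** *For the usual distance correlation, with $\alpha=1$, every $F\in\mathcal F$ satisfies*

$$\mathcal E(F,F)\le12\Big(\int f^2\Big)^2\le\mathcal E(G_1,F)=2\int\frac{f^3}{F(1-F)}.$$

*Remark 1.* With a binary response, the raw distance covariance is the two-sample energy statistic (Baringhaus and Franz 2004). Its logistic version is a discretization of the two-sample Anderson–Darling statistic (Pettitt 1976). The middle term in Corollary 1 is the Wilcoxon efficacy. Both rank tests therefore dominate the energy test in efficacy throughout $\mathcal F$.

### 2.2. Gaussianization and the Uniform Transformation

By Theorem 1, neither popular target is safe when $\alpha=1$. To quantify the loss, define

$$w_M(t)=\frac{1+3M\sin^2t}{\{1+\frac32M(1+\sin^2t)\}^{1/2}}.$$

Choose $M>0$ with $M^2\int_0^\pi w_M(t)\sin^4t\,dt=\int_0^\pi w_M(t)\,dt$, which is possible by continuity. Set $L=\int_0^\pi w_M(t)\,dt$.

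**Theorem 2.** *Let $W(x)=|x|^\alpha$, and take all infima over $F\in\mathcal F$.*

1. *If $1\le\alpha\le2$ and $G\in\mathcal F$ is log-concave, then $\inf e(G,F)\ge\mathcal E(G,G)/J(G)$.*
2. *If $\alpha=1$, then $0.94<\inf e(\Phi,F)<1$.*
3. *If $\alpha=1$ and $G$ is uniform, then $\inf e(G,F)=2\pi^2/L^2$.*

*Remark 2.* Numerical quadrature gives $M\approx1.391$ and $2\pi^2/L^2\approx0.925$. In worst-case efficiency, the normal target thus lies strictly between the uniform and the logistic.

## 3. Applicability of Safe Transformations

One might expect every distance to have its own safe target. The next result shows that this fails for three broad families.

**Theorem 3.**

1. *A convex distance has a safe target if and only if it is a multiple of $|x|^\alpha$ with $1\le\alpha\le2$.*
2. *If $W(x)=|x|^\alpha$ with $0<\alpha<1$, then $\inf_{F\in\mathcal F}e(G,F)=0$ for every target $G$.*
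3. *If $W$ is bounded and $W(x)/x^2$ has a finite limit at zero, then no target is safe.*

Part 1 excludes smoothed distances such as $\sqrt{1+x^2}-1$. Part 3 excludes $1-e^{-x^2}$, which corresponds to the Gaussian kernel. Part 2 shows an abrupt change at the usual distance correlation: the best worst-case efficiency is 1 at $\alpha=1$, and 0 at every smaller exponent.

## 4. Variable Screening after Marginal Transformation

### 4.1. Model

We use the two-class shift model of Mai, He, and Zou (2022, Section 4.2.2), with a common noise law. Let $Y\in\{0,1\}$ with $\Pr(Y=1)=\rho\in(0,1)$, and put $\tau=\rho(1-\rho)$. We observe $n$ independent copies of $Y$ and

$$X_j=\theta_nY\,1(j\in\mathcal D)+\epsilon_j,\qquad j=1,\dots,p.$$

Here $\theta_n>0$, the set $\mathcal D$ has a fixed size $d\ge1$, and the $\epsilon_j$ are independent of each other and of $Y$, with law $F\in\mathcal F$.

### 4.2. Method

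Fix a distance $W$ and a target $G$. Transform each predictor by (1) and compute its sample distance correlation with $Y$, using $W(x-y)$ in place of $|x-y|$. Let $\widehat{\mathcal D}_G$ contain the $d_n\ge d$ predictors with the largest values. Define $\widehat{\mathcal D}_{\rm raw}$ in the same way from the untransformed predictors.

### 4.3. Theories

**Theorem 4.** *Let $t_n=\log(p/d_n)$. Assume that $t_n\to\infty$, $t_n=o(n)$ and $n\tau\theta_n^2/(2t_n)\to\gamma\in(0,\infty)$.*

1. *$\Pr(\mathcal D\subset\widehat{\mathcal D}_G)$ tends to 1 if $\gamma\mathcal E(G,F)>1$, and to 0 if $\gamma\mathcal E(G,F)<1$.*
2. *$\Pr(\mathcal D\subset\widehat{\mathcal D}_{\rm raw})$ tends to 0 if $\gamma\mathcal E(F,F)<1$. It tends to 1 if $\gamma\mathcal E(F,F)>1$ and $Ee^{sW(\epsilon_1)}<\infty$ for some $s>0$.*

Combining Theorems 1 and 4 gives the following.

**Corollary 2.** *In this setting, let $W(x)=|x|^\alpha$ with $1\le\alpha\le2$, and suppose $F$ is not of the type of $G_\alpha$. Whenever raw DCS retains $\mathcal D$ with probability tending to 1, so does DCS with target $G_\alpha$. For a nonempty interval of values of $\gamma$, the transformed method succeeds and the raw method fails, each with probability tending to 1.*

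## 5. Numerical Studies

Table 1 lists $\mathcal E/J(F)$ for $\alpha=1$. The entries are analytic values or bounds; no simulation is involved.

**Table 1.** Efficacy as a fraction of the Fisher information. Here $j_0$ is the first positive zero of the Bessel function $J_0$.

| Noise | Raw | Uniform target | Logistic target |
|---|---|---|---|
| Logistic | $1$ | $\pi^2/10\approx0.987$ | $1$ |
| Laplace | $j_0^2/8\approx0.723$ | $\pi^2/12\approx0.822$ | $4\log2-2\approx0.773$ |
| Normal | between $0.94$ and $3/\pi$ | $\pi/\sqrt{12}\approx0.907$ | at least $3/\pi\approx0.955$ |

Under normal noise, Gaussianization has the raw efficacy. It beats the uniform target, which is consistent with the simulations of Mai, He, and Zou (2022), and it is beaten by the logistic target. The Laplace row shows that the safe target need not be the best target for a particular noise law.

## 6. Discussion

The safe marginal depends on the downstream statistic. It is normal for the Pearson correlation and logistic for the distance correlation. When DCS is used to find weak shifts, we recommend taking $G^{-1}(u)=\log\{u/(1-u)\}$ in (1).

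Our results concern scalar predictors and small shifts. They do not cover other alternatives, vector-valued predictors, or distances outside Theorem 3, such as $1-e^{-|x|}$. We have also not determined the exact worst-case efficiency of Gaussianization.

## Supplementary Materials

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. Note that $\mathcal E(G,F)\le J(F)$, with equality exactly when $h_F$ is a top eigenfunction of $B_G$.

### S.1. Convex Distances

Let $W$ be convex, so that $W''$ is a nonnegative measure. For functions $a,b$ on $[0,1]$ that vanish at the endpoints, put

$$Q_G(a,b)=\frac12\iint a(G(s))\,b(G(s-t))\,ds\,W''(dt).$$

Let $\chi_x(s)=1(s<x)-1(s<0)$. Then

$$\frac12\iint\chi_x(s)\chi_y(s-t)\,ds\,W''(dt)=\frac{W(x)+W(y)-W(x-y)}2=\langle\Psi(x),\Psi(y)\rangle,$$

and the integrand on the left has constant sign. For $a\in H_0^1(0,1)$,

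$$a(G(s))=-\int_0^1a'(u)\chi_{G^{-1}(u)}(s)\,du.\tag{S1}$$

Fubini's theorem therefore gives, for $a,b\in H_0^1$,

$$B_G(a',b')=Q_G(a,b),\qquad\lambda(G)=\sup_{a\in H_0^1}\frac{Q_G(a,a)}{\int a'^2}.\tag{S2}$$

For $W=|x|$ we have $Q_G(a,b)=\int ab\,dG^{-1}$. For $W=|x|^\alpha$ with $1<\alpha\le2$,

$$Q_G(a,b)=c_\alpha\iint|s-t|^{\alpha-2}a(G(s))b(G(t))\,ds\,dt,\qquad c_\alpha=\frac{\alpha(\alpha-1)}2.$$

**Lemma 1.** *For convex $W$ and any target $G$, the top eigenspace of $B_G$ is one-dimensional.*

*Proof.* The form is compact and nonzero. If $a$ attains the supremum in (S2), so does $|a|$. Hence $\lambda(G)\int|a|'b'=Q_G(|a|,b)\ge0$ for all $b\ge0$. Thus $|a|$ is concave, and so it is positive on $(0,1)$. A two-dimensional space of maximizers would contain a nonzero function vanishing at $1/2$. □

The next lemma is a routine variational argument for free energies of the kind studied by Carrillo, McCann, and Villani (2003).

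**Lemma 2.** *For convex $W$ and $\beta>0$, the functional*

$$\mathcal L(g)=\int g\log g+\frac\beta2\iint W(x-y)g(x)g(y)\,dx\,dy$$

*has a minimizer among densities with $\int Wg<\infty$. Any minimizer has the form $g=e^{-V}$ with $V=\beta W*g+\mathrm{const}$. Its distribution function $G$ is log-concave and belongs to $\mathcal F$. Moreover, $h_G$ is a top eigenfunction of $B_G$, and $\lambda(G)=1/(2\beta)$.*

*Proof.* We have $c|x|-C\le W(x)\le C(1+x^2)$. Translate $g$ to have mean zero, so that $W*g\ge W$ by Jensen's inequality. Gibbs' inequality gives $\int g\log g\ge-\frac\beta4\int Wg-C$. A minimizing sequence therefore has bounded first absolute moments, and a subsequence converges weakly.

The double integral is lower semicontinuous along this subsequence. So is $\int g\log g$, because it differs from the relative entropy with respect to $ce^{-|x|^{1/2}}$ by a convergent term. Hence a minimizer $g$ exists.

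For another admissible density $\tilde g$, put $\delta=\tilde g-g$. Then $\iint W(x-y)\delta(x)\delta(y)=-2\|\int\Psi\delta\|^2\le0$, so

$$\mathcal L(\tilde g)\le\int\tilde g\log\tilde g+\beta\int(W*g)\tilde g-\frac\beta2\int(W*g)g,$$

with equality at $\tilde g=g$. Thus $g$ minimizes the right side, and Gibbs' inequality gives $g\propto e^{-\beta W*g}$. The function $V$ is convex with at most quadratic growth, and $g$ has exponential tails. It follows that $G\in\mathcal F$ and that $h_G$ has all moments.

For bounded $h$ with integral zero, the second variation along $g(1+s\,h\circ G)$ gives $\|h\|^2\ge2\beta B_G(h,h)$. Equality is attained at $h_G$, since

$$B_G(h_G,h_G)=-\frac12\int(W*g)'g'=\frac{J(G)}{2\beta}.\qquad\square$$

For $W=|x|$ and $\beta=1$, the lemma gives $V'=2G-1$. Hence $g=G(1-G)$, which is the logistic density.

### S.2. Proof of Theorem 1

The next lemma proves (6). Jensen's inequality was used for $\alpha=2$ by Gastwirth and Wolff (1968). Applying it along chords of a transport map is a device from the study of aggregation equations (Calvez and Carrillo 2012).

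**Lemma 3.** *Let $W=|x|^\alpha$ with $1\le\alpha\le2$. Let $G\in\mathcal F$ be log-concave, and let $F$ be a target with a positive continuous density. Then*

$$Q_G(I_F,I_G)\,Q_F(I_F,I_G)\ge Q_G(I_G,I_G)\,Q_F(I_F,I_F).$$

*If $\alpha>1$ and the two sides are finite and equal, then $F$ and $G$ have the same type.*

*Proof.* For $\alpha=1$, both sides equal $\int I_F\int I_G$. Assume $\alpha>1$. Write $g=e^{-V}$, $\xi=F^{-1}\circ G$ and $b=Q_G(I_G,I_G)$. For $y<z$, define

$$r(y,z)=\frac{\xi(z)-\xi(y)}{z-y},\qquad m(y,z)=\frac1{z-y}\int_y^z\frac{dt}{\xi'(t)},\qquad w(y,z)=(z-y)^{\alpha-2}g(y)g(z).$$

By Jensen's inequality, $m\ge1/r$. Define two nonnegative measures on $\{y<z\}$ by

$$d\mu=\frac{2c_\alpha}{b}\,w\,dy\,dz,\qquad d\nu=\frac{\alpha}{2b}(z-y)\{V'(z)-V'(y)\}\,w\,dy\,dz.$$

A change of variables gives

$$Q_F(I_F,I_F)=b\int r^{\alpha-2}\,d\mu.\tag{S3}$$

Next let $P(x)=\frac\alpha2\int\operatorname{sign}(x-t)|x-t|^{\alpha-1}dF(t)$. Since $2(\alpha-1)\le\alpha$, we have $P\circ F^{-1}\in L^2$. By (S1) and Fubini's theorem,

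$$Q_F(I_F,I_G)=\int P'(x)I_G(F(x))\,dx=\int P(\xi(z))V'(z)g(z)\,dz.$$

Substituting the definition of $P$ and symmetrizing gives

$$Q_F(I_F,I_G)=b\int r^{\alpha-1}\,d\nu.\tag{S4}$$

Taking $F=G$ in (S3) and (S4) shows that $\mu$ and $\nu$ are probability measures.

Fix $t$. The quadrant $\{y<t<z\}$ is swept out by the rays in direction $(-1,1)$ that start on its boundary, and $w$ decreases to zero along each ray. Integrating its derivative along these rays yields

$$g(t)\int|t-y|^{\alpha-2}g(y)\,dy=\iint_{y<t<z}w(y,z)\Big\{\frac{2(2-\alpha)}{z-y}+V'(z)-V'(y)\Big\}\,dy\,dz.$$

Multiply by $c_\alpha/\xi'(t)$ and integrate over $t$. Since $I_F\circ G=g/\xi'$, Tonelli's theorem gives

$$Q_G(I_F,I_G)=b\Big\{(2-\alpha)\int m\,d\mu+(\alpha-1)\int m\,d\nu\Big\}.\tag{S5}$$

Now use $m\ge1/r$, the weighted arithmetic–geometric mean inequality, and Jensen's inequality:

$$\frac{Q_G(I_F,I_G)}b\ge\Big(\int r^{-1}d\mu\Big)^{2-\alpha}\Big(\int r^{-1}d\nu\Big)^{\alpha-1}\ge\frac{\int r^{\alpha-2}d\mu}{\int r^{\alpha-1}d\nu}.$$

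Together with (S3) and (S4), this proves the inequality.

Finite equality forces $m=1/r$ almost everywhere under $\nu$. The density of $\nu$ is positive whenever $-y$ and $z$ are both large, so $\xi'$ is constant. □

*Proof of (5) and Theorem 2(1).* Let $F,G\in\mathcal F$ with $G$ log-concave, and put $b=B_G(h_G,h_G)$. By (S2), Lemma 3 is (6), and all four terms there are finite and positive. The Cauchy–Schwarz inequality and (6) give

$$\lambda(F)J(G)\ge B_F(h_G,h_G)\ge\frac{B_F(h_F,h_G)^2}{B_F(h_F,h_F)}\ge\frac{b^2B_F(h_F,h_F)}{B_G(h_F,h_G)^2}.$$

Rearranging and applying the Cauchy–Schwarz inequality to $B_G$, we obtain

$$\mathcal E(F,F)\le\frac{J(G)B_G(h_F,h_G)^2}{b^2}\le\frac{J(G)}{\mathcal E(G,G)}\,\mathcal E(G,F).\tag{S6}$$

This proves Theorem 2(1). For $G=G_\alpha$, Lemma 2 gives $B_G(\cdot,h_G)=\frac12\langle\cdot,h_G\rangle$ and $\mathcal E(G,G)=J(G)$, so (S6) becomes (5).

Suppose the first inequality in (5) is an equality. For $\alpha>1$, Lemma 3 shows that $F$ has the type of $G$. For $\alpha=1$, equality in the Cauchy–Schwarz inequality for $Q_F$ gives $I_F\propto I_G$, which is the same conclusion. Corollary 1 follows from $I_{G_1}(u)=u(1-u)$ and $\lambda(G_1)=1/2$. □

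*Proof of uniqueness.* Put $G=G_\alpha$ and suppose $e(H,G)\ge1$. Then $\mathcal E(H,G)=J(G)$, so $h_G$ is a top eigenfunction of $B_H$. Rescale $H$ so that $\lambda(H)=1/2$. The two eigenvalue equations give

$$Q_H(I_G,a)=Q_G(I_G,a)\qquad\text{for all }a\in H_0^1.\tag{S7}$$

Each side integrates $a$ against a measure on $(0,1)$. The two measures agree, so (S7) extends to all nonnegative measurable $a$. For $\alpha=1$, this says $dH^{-1}=dG^{-1}$, as required.

For $\alpha>1$, let

$$p_H(x)=c_\alpha\int|x-t|^{\alpha-2}I_G(H(t))\,dt.$$

The function $I_G\circ H$ is bounded. By (S1) and Hölder's inequality, its integral is at most $\int|h_GH^{-1}|<\infty$. Hence $p_H$ is bounded, continuous and positive. Let $P_H$ be a primitive of $p_H$. Since $p_G=V''/2$, the equality of measures reads

$$P_H\circ H^{-1}\circ G=V'/2+\mathrm{const}.$$

The function $V'$ maps $\mathbb R$ onto $\mathbb R$ and has a positive continuous derivative. Therefore $H^{-1}\circ G$ is a $C^1$ diffeomorphism of $\mathbb R$, and $H$ has a positive continuous density.

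Apply Lemma 3 with $F=H$, and use (S7) with $a=I_H$ and $a=I_G$. This gives

$$Q_H(I_H,I_G)^2\ge Q_H(I_G,I_G)\,Q_H(I_H,I_H).$$

The left side equals $(\int p_H\,dH)^2<\infty$. The Cauchy–Schwarz inequality for the positive semidefinite kernel $|s-t|^{\alpha-2}$ gives the reverse inequality. Thus equality holds in Lemma 3, and $H$ has the type of $G$. □

### S.3. Proof of Theorem 2, Parts 2 and 3

Here $\alpha=1$, so $Q_F(b,b)=\int b^2/I_F$. We use the classical positive-solution bound for Sturm–Liouville problems. If $a>0$ on $(0,1)$ and $-\Lambda a''\ge a/I$, then

$$\int b^2/I\le\Lambda\int b'^2\qquad\text{for all }b\in H_0^1.\tag{S8}$$

For compactly supported $b$, this follows by expanding $\int(b'-ba'/a)^2\ge0$ and integrating by parts. Approximation gives the general case.

*Part 2.* Let $\phi$ be the standard normal density. For a positive even function $m$, define

$$(\mathcal Km)(z)=\int_{|z|}^\infty\phi(t)\int_0^tm(s)\,ds\,dt.$$

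The function $a=(\mathcal Km)\circ\Phi^{-1}$ satisfies $-a''=(m\circ\Phi^{-1})/I_\Phi$. By (S8), $\lambda(\Phi)\le\sup\mathcal Km/m$.

If $m_1/m_2$ is nonincreasing on $[0,\infty)$, then so is $\mathcal Km_1/\mathcal Km_2$, because each of the two integrations preserves this property. We have $\mathcal K1=\phi$ and $\mathcal K\phi=\Phi(1-\Phi)/2$. Starting from the decreasing ratio $\phi/1$, we find that $\mathcal K^31/\mathcal K^21$ is largest at zero. Therefore

$$\lambda(\Phi)\le4\int_0^\infty\Phi(1-\Phi)^2=\frac1{\sqrt{2\pi}}-\frac2{\sqrt\pi}+\frac{6\arctan\sqrt2}{\pi^{3/2}}<0.3.$$

Part 1 now gives $\inf e(\Phi,F)\ge\{2\sqrt\pi\lambda(\Phi)\}^{-1}>0.94$. Theorem 1 gives $e(\Phi,G_1)<1$.

*Part 3.* The uniform law on $(0,1)$ has $\lambda(G)=\pi^{-2}$, so

$$e(G,F)=\pi^2\lambda(F)\int I_F^2\Big/\int I_F.$$

Rescale $F$ so that $\int I_F^2=2\int I_F$. Then $\int(I_F-1)^2=1$ and $e(G,F)=2\pi^2\lambda(F)$.

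Parametrize $[0,1]$ by $u=L^{-1}\int_0^tw_M$ for $0\le t\le\pi$. Set $v(u)=\sqrt M\sin t$ and $a=v+v^3$. The choice of $M$ gives $\int v^4\,du=1$. Differentiating in $u$,

$$a'=L\sqrt M\cos t\,\{1+\tfrac32M(1+\sin^2t)\}^{1/2},\qquad a''=-L^2v.$$

Since $\int v^2(I_F-1)\le1$ by the Cauchy–Schwarz inequality,

$$\int\frac{a^2}{I_F}\ge\int(2av-v^2I_F)\ge\int v^2+1=\int av=L^{-2}\int a'^2.$$

Thus $\lambda(F)\ge L^{-2}$, which is the lower bound.

For sharpness, let $I_*=1+v^2$. Then $\int I_*^2=2\int I_*$, and (S8) holds for $I_*$ with $\Lambda=L^{-2}$. Define $F_\eta\in\mathcal F$ by

$$I_{F_\eta}(u)=I_*(u)\min\{1,u/\eta,(1-u)/\eta\}.$$

Every $b\in H_0^1$ satisfies $b(u)^2\le\min(u,1-u)\int b'^2$. Hence $\lambda(F_\eta)\le L^{-2}+2\eta^2$. Letting $\eta\to0$ completes the proof. □

The raw Laplace entry in Table 1 also follows from (S8). There $I_F=\min(u,1-u)$, and the positive eigenfunction is $\sqrt u\,J_1(j_0\sqrt{2u})$ on $(0,1/2]$, reflected about $1/2$. Its eigenvalue is $2/j_0^2$.

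### S.4. Proof of Theorem 3

*Part 1.* Sufficiency is Theorem 1. Suppose $H$ is safe for a convex $W$. For each $\beta$, the score of the minimizer $g_\beta$ in Lemma 2 must be a top eigenfunction of $B_H$. By Lemma 1, all the $g_\beta$ have the same type. After translation, $g_\beta(x)=g_1(x/s_\beta)/s_\beta$ for some $s_\beta>0$. Lemma 2 then gives

$$-\log g_1=\beta W(s_\beta\,\cdot)*g_1+\mathrm{const}.$$

This equation determines $\beta$ from $s_\beta$, so $s_\beta$ takes uncountably many values. It also shows that $D*g_1$ is constant, where $D=\beta W(s_\beta\,\cdot)-W$.

Take Fourier transforms in the sense of tempered distributions. The transform of $g_1$ is analytic near the real axis, so its real zero set $\mathcal Z$ is countable. By (2), the Lévy measures of $\beta W(s_\beta\,\cdot)$ and $W$ agree outside $\mathcal Z$.

If $\Pi$ had an atom at $t\ne0$, then every $s_\beta t$ would be an atom of $\Pi$ or a point of $\mathcal Z$. There are only countably many such points, so $\Pi$ has no atoms. The two Lévy measures therefore agree everywhere, and $D$ is a multiple of $x^2$. Since $D*g_1$ is constant, $D=0$.

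The numbers $s>0$ with $W(s\,\cdot)\propto W$ form a closed multiplicative subgroup. It is uncountable, so it is all of $(0,\infty)$. Hence $W$ is a multiple of a power. Convexity and (2) force $1\le\alpha\le2$.

*Part 2.* Fix $0<\eta<1/4$, let $\mathcal I=(1/2,1/2+\eta)$, and set

$$I_0(u)=\min\{u,\ 1-u,\ \eta+\operatorname{dist}(u,\mathcal I)/\eta\}.$$

Take a smooth $\zeta$ supported in $[1/4,1]$, with $0\le\zeta\le1/2$ and $\zeta=1/2$ on $[1/2,3/4]$. For an integer $k$ and signs $\sigma_j$, define $F\in\mathcal F$ by $F^{-1}(1/2)=0$ and

$$I_F=I_0+\sum_{j=0}^{k-1}\sigma_j\zeta_j,\qquad\zeta_j(u)=\eta\,\zeta\{k(u-1/2)/\eta-j\}.$$

Since $I_F\ge I_0/2$, we have $|F^{-1}(u)|\le C[1+|\log\{u(1-u)\}|]$. Thus $\lambda(F)\le\int|x|^\alpha dF\le C$, uniformly in $\eta$, $k$ and the signs.

Divide $\mathcal I$ into $k$ equal open cells. Let $\Delta_j$ be the oscillation of $G^{-1}$ on cell $j$, and let $\Delta$ be its oscillation on $\mathcal I$. Each $\zeta_j'$ has integral zero and $L^1$ norm $C\eta$, so $B_G(\zeta_j',\zeta_j')\le C\eta^2\Delta_j^\alpha$. Averaging over the signs removes the cross terms. By concavity of $x^\alpha$, some choice of signs therefore satisfies

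$$B_G(h_F,h_F)\le B_G(I_0',I_0')+C\eta^2k^{1-\alpha}\Delta^\alpha.$$

On the other hand,

$$B_F(h_F,h_F)=c\iint\{f(x)-f(y)\}^2|x-y|^{\alpha-2}\,dx\,dy,$$

because both sides are multiples of $\int|t|^{1-\alpha}|\hat f(t)|^2dt$. The image of each cell under $F^{-1}$ has length at most $2/k$. It contains two intervals of length at least $1/(6k)$ on which $f$ takes constant values differing by $\eta/2$. Summing over cells gives $B_F(h_F,h_F)\ge c\eta^2k^{1-\alpha}$.

Letting $k\to\infty$, we obtain $\inf e(G,F)\le C\Delta^\alpha/\lambda(G)$. Finally, $\Delta\to0$ as $\eta\to0$.

*Part 3.* By (2), the limit $c_0$ of $W(x)/x^2$ is positive, and $W(x)\le Cx^2$. As $s\to0$, dominated convergence gives

$$\frac{W(sx)+W(sy)-W(sx-sy)}{2s^2}\to c_0xy\qquad\text{in }L^2(\Phi\otimes\Phi).$$

For $F_s=N(0,s^2)$, it follows that $\mathcal E(F_s,F_s)/J(F_s)\to1$. The ratio $\mathcal E(H,F_s)/J(F_s)$ does not depend on $s$. If $H$ is safe, then $\Phi^{-1}$ must be a top eigenfunction of $B_H$. But $A_H$ is bounded, so every such eigenfunction is bounded. This is a contradiction. □

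### S.5. Proof of Theorem 4

We treat both methods together. Write $(A,B,\lambda)$ for $(A_G,B_G,\lambda(G))$ in the transformed case, and for $(A_F,B_F,\lambda(F))$ in the raw case. For uniform $U$, the covariance operator of $A(U)$ has largest eigenvalue $\lambda$. Let $\kappa$ be its Hilbert–Schmidt norm.

For one predictor, let $a_1,\dots,a_n$ be the images under $\Psi$ of its transformed or raw values, centered at their average. Put

$$S=n^{-1/2}\sum_i(Y^i-\rho)a_i,\qquad\hat\kappa=\Big\|n^{-1}\sum_ia_i\otimes a_i\Big\|_{\rm HS},\qquad T=\frac{\kappa}{\hat\kappa}\cdot\frac{\|S\|^2}{2\tau\lambda t_n}.$$

The doubly centered distance matrix has entries $-2\langle a_i,a_l\rangle$. Hence ranking the predictors by distance correlation is the same as ranking them by $T$.

*Step 1: A law of large numbers.* Consider independent copies of a pair $(Y,X)$, where $\Pr(Y=1)=\rho$ and $X$ has a continuous distribution function $H_n$. Let $b_n(u)=E\{Y-\rho\mid H_n(X)=u\}$. Suppose $b_n/\eta_n\to\tau h$ in $L^2$ and $n\eta_n^2\to\infty$. In the raw case, suppose also that $\|H_n^{-1}-F^{-1}\|_\infty\to0$. We claim that, in probability,

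$$\hat\kappa\to\kappa,\qquad\frac{\|S\|^2}{n\eta_n^2}\to\tau^2B(h,h).\tag{S9}$$

Set $U_i=H_n(X^i)$. First,

$$n^{-1}\sum_i\|a_i-A(U_i)\|^2\to0\qquad\text{in probability}.\tag{S10}$$

In the raw case this follows from the continuity of $W$. In the transformed case we argue as in Hájek and Šidák (1967). The rank $R_1$ of $U_1$ satisfies $R_1/(n+1)\to U_1$, so $\Psi(G^{-1}(R_1/(n+1)))\to\Psi(G^{-1}(U_1))$ in probability. The second moments converge, since they are Riemann sums of the integrable, piecewise monotone function $W\circ G^{-1}$. The convergence therefore holds in $L^2$, and exchangeability gives (S10).

Now (S10) implies $\hat\kappa\to\kappa$. Given the $X^i$, the vector $S$ has total variance $O_P(1)$ and mean $n^{-1/2}\sum_ib_n(U_i)a_i$. The Cauchy–Schwarz inequality and the law of large numbers give $S/(\sqrt n\eta_n)\to\tau\int hA$. This proves (S9).

*Step 2: Active predictors.* Write $\theta=\theta_n$ and $f_\theta=f(\cdot-\theta)$. Then $H_n$ has density $k_n=(1-\rho)f+\rho f_\theta$, and $0\le H_n^{-1}-F^{-1}\le\theta$. Also $b_n\circ H_n=\tau(f_\theta-f)/k_n$. Since $\sqrt f\in H^1(\mathbb R)$,

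$$\frac{\|b_n\|^2}{\theta^2}=\tau^2\int\Big(\frac{\sqrt{f_\theta}-\sqrt f}{\theta}\Big)^2\frac{(\sqrt{f_\theta}+\sqrt f)^2}{k_n}\to\tau^2J(F),$$

where the last fraction is bounded and tends to 4. With $x=H_n^{-1}(u)$,

$$\theta^{-1}\int_u^1b_n=\tau\,\frac{F(x)-F(x-\theta)}\theta\to\tau I_F(u).$$

Thus $b_n/\theta\to\tau h_F$ weakly and the norms converge, so the convergence is strong. By (S9), $T\to\gamma\mathcal E$ in probability, where $\mathcal E$ is the efficacy of the method.

*Step 3: Lower tail bound for null predictors.* Fix $0<x<1$. Choose $\gamma'<1$ and a bounded $h$ with $\int h=0$, $\|h\|=1$ and $\gamma'B(h,h)/\lambda>x$. Define $\eta_n>0$ by $n\tau\eta_n^2=2\gamma't_n$. Tilt the conditional density of $X$ given $Y$ to

$$f\cdot\{1+\eta_n(Y-\rho)\,h\circ F\}.$$

Then $H_n=F$ and $b_n=\eta_n\tau h$. By (S9), the tilted probability of $\{T>x\}$ tends to 1.

Given the labels, the relative entropy of the tilted sample is $\{\gamma'+o_P(1)\}t_n$. Apply the inequality $\widetilde P(E)\log\{1/P(E)\}\le\mathrm{KL}(\widetilde P\|P)+\log2$ conditionally on the labels. For any $\gamma''\in(\gamma',1)$, it shows that

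$$\Pr(T>x\mid Y^1,\dots,Y^n)\ge e^{-\gamma''t_n}$$

with probability tending to 1. The null predictors are conditionally independent, and $(p-d)e^{-\gamma''t_n}/d_n\to\infty$. Hence more than $d_n$ of them have $T>x$, with probability tending to 1. Together with Step 2, this proves both failure statements.

*Step 4: Upper tail bound for null predictors.* Fix $x>1$. Suppose first that the $a_i$ are deterministic, and that their empirical law converges to the law of $A(U)$ in the quadratic Wasserstein distance.

Choose a finite-rank orthogonal projection $P$ with $E\|(1-P)A(U)\|^2\le\delta^3$. Pinelis (1994, Theorem 3.5) showed that independent centered Hilbert-valued variables satisfy

$$\Pr\Big(\Big\|\sum_i Z_i\Big\|\ge y\Big)\le2\exp\Big\{-y^2\Big/\Big(2\sum_i\|Z_i\|_\infty^2\Big)\Big\}.$$

For large $n$, this gives $\Pr(\|(1-P)S\|>\delta\sqrt{t_n})\le2e^{-t_n/(3\delta)}$.

Next, $\log Ee^{s(Y-\rho)}\le\tau s^2/2+Cs^2\min(1,|s|)$. The $\|a_i\|^2$ are uniformly integrable under their empirical laws. So for each unit vector $z$ and $s=O(\sqrt{t_n})=o(\sqrt n)$,

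$$\log Ee^{s\langle z,S\rangle}\le s^2\{\tau\lambda/2+o(1)\}.$$

Apply the Chernoff bound over a finite $\delta$-net of the unit sphere in the range of $P$. Taking $\delta$ small yields

$$\Pr(T>x)=o(e^{-t_n}).\tag{S11}$$

For a transformed null predictor, condition on its values. The empirical law of the $a_i$ is deterministic and converges by (S10), so (S11) holds.

For a raw null predictor, assume the exponential moment. For each $\delta>0$, the Wasserstein distance exceeds $\delta$ with probability exponentially small in $n$. To see this, clip the data at $\pm R$ for a large $R$. The Dvoretzky–Kiefer–Wolfowitz inequality controls the clipped empirical law. Cramér's bound controls the average of $W(\epsilon^i)1(|\epsilon^i|>R)$, which bounds the squared clipping error. Since $t_n=o(n)$, we may let $\delta$ tend to zero slowly while the exceptional probability stays $o(e^{-t_n})$. The deterministic bound holds along every sequence of remaining arrays, so (S11) holds again.

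By (S11), the expected number of null predictors with $T>x$ is $o(d_n)$. Since $d_n-d+1\ge d_n/d$, Markov's inequality shows that this number is at most $d_n-d$ with probability tending to 1. Choose $1<x<\gamma\mathcal E$ and use Step 2 to obtain both success statements. □

## References

Baringhaus, L., and Franz, C. (2004), "On a New Multivariate Two-Sample Test," *Journal of Multivariate Analysis*, 88, 190–206.

Baringhaus, L., and Grübel, R. (2026), "Efficiency of Pattern-Based Independence Test," arXiv:2605.12296.

Calvez, V., and Carrillo, J. A. (2012), "Refined Asymptotics for the Subcritical Keller–Segel System and Related Functional Inequalities," *Proceedings of the American Mathematical Society*, 140, 3515–3530.

Carrillo, J. A., McCann, R. J., and Villani, C. (2003), "Kinetic Equilibration Rates for Granular Media and Related Equations," *Revista Matemática Iberoamericana*, 19, 971–1018.

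Chernoff, H., and Savage, I. R. (1958), "Asymptotic Normality and Efficiency of Certain Nonparametric Test Statistics," *Annals of Mathematical Statistics*, 29, 972–994.

Deb, N., Bhattacharya, B. B., and Sen, B. (2021), "Pitman Efficiency Lower Bounds for Multivariate Distribution-Free Tests Based on Optimal Transport," arXiv:2104.01986.

Gastwirth, J. L., and Wolff, S. S. (1968), "An Elementary Method for Obtaining Lower Bounds on the Asymptotic Power of Rank Tests," *Annals of Mathematical Statistics*, 39, 2128–2130.

Gregory, G. G. (1980), "On Efficiency and Optimality of Quadratic Tests," *Annals of Statistics*, 8, 116–131.

Hájek, J., and Šidák, Z. (1967), *Theory of Rank Tests*, New York: Academic Press.

Hallin, M., and Paindaveine, D. (2008), "Chernoff–Savage and Hodges–Lehmann Results for Wilks' Test of Multivariate Independence," arXiv:0805.2305.

Hodges, J. L., and Lehmann, E. L. (1956), "The Efficiency of Some Nonparametric Competitors of the t-Test," *Annals of Mathematical Statistics*, 27, 324–335.

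Hosking, J. R. M. (2007), "Distributions with Maximum Entropy Subject to Constraints on Their L-Moments or Expected Order Statistics," *Journal of Statistical Planning and Inference*, 137, 2870–2891.

Li, R., Zhong, W., and Zhu, L. (2012), "Feature Screening via Distance Correlation Learning," *Journal of the American Statistical Association*, 107, 1129–1139.

Mai, Q., He, D., and Zou, H. (2022), "Coordinatewise Gaussianization: Theories and Applications," *Journal of the American Statistical Association*, doi:10.1080/01621459.2022.2044825.

Nikitin, Ya. (1995), *Asymptotic Efficiency of Nonparametric Tests*, Cambridge: Cambridge University Press.

Pettitt, A. N. (1976), "A Two-Sample Anderson–Darling Rank Statistic," *Biometrika*, 63, 161–168.

Pinelis, I. (1994), "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *Annals of Probability*, 22, 1679–1706.

Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013), "Equivalence of Distance-Based and RKHS-Based Statistics in Hypothesis Testing," *Annals of Statistics*, 41, 2263–2291.

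Shi, H., Drton, M., Hallin, M., and Han, F. (2021), "Distribution-Free Tests of Multivariate Independence Based on Center-Outward Quadrant, Spearman, Kendall, and van der Waerden Statistics," arXiv:2111.15567.

Shi, H., Hallin, M., Drton, M., and Han, F. (2022), "On Universally Consistent and Fully Distribution-Free Rank Tests of Vector Independence," *Annals of Statistics*, 50, 1933–1959.

Székely, G. J., and Rizzo, M. L. (2009), "Brownian Distance Covariance," *Annals of Applied Statistics*, 3, 1236–1265.
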